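# Surprisingly Popular Voting with Higher-Order Predictions: A Jury Theorem for Expert Minorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Surprisingly popular (SP) voting tries to recover a true ranking from a misinformed crowd by asking voters to predict one another. Its known guarantees restrict what every voter knows, or require beliefs about every state of the world. We prove a guarantee that makes an assumption about the experts' information alone. Suppose that on each pair of $m$ alternatives, a fraction $p$ of the voters hold evidence that is correct with probability at least $(1+\gamma)/2$. Voters are Bayesian, and their prior and other information are arbitrary and unknown to the rule. We give a one-shot rule with ordinal ballots that recovers the ranking with probability $1-\delta$. It uses $O(\log(m/\delta)/(p\gamma^2))$ voters, whose predictions are nested to depth $O(\log(2/p)\log(m/\delta)/\gamma)$. The number of voters is optimal even among rules that know the model and see all the evidence. The depth is optimal up to the factor $\log(2/p)$, even with infinitely many voters. In particular, a vote and one prediction do not suffice in this setting. We also characterize the signal structures that allow recovery under every prior. For concentric Mallows mixtures, we attain the optimal error exponent without knowing the number of groups or their parameters.

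## 1 Introduction

Condorcet's jury theorem says that a large majority is almost surely right when its members are independent and competent. A shared misconception destroys this guarantee. It can mislead most of the crowd, including voters whose own evidence points to the truth.

The surprisingly popular algorithm [PSM17] addresses this problem by collecting a *vote* and a *prediction* of the other votes. With two possible worlds, the answer that exceeds its predicted share is the true one. SP-voting [HMSS21, HMP24a] carries this idea to rankings by applying it to pairs or small subsets of alternatives.

Hosseini, Mandal and Puhan [HMP24b] asked when SP-voting finds the true ranking and how many voters it needs. They studied concentric mixtures of Mallows and Plackett–Luce models, in which groups of different expertise observe noisy copies of one ranking. They gave sufficient conditions for identification and a sample bound that grows with $m!$. They left open the analysis of partial variants, with the aim of bounds independent of $m$.

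Rankings raise a difficulty that the two-world theory does not cover. The answer to "is $a$ above $b$?" does not determine what voters observe. Their observations also depend on the other alternatives, and on whichever misconception happens to be circulating. An answer can therefore be surprisingly popular for reasons unrelated to its truth. This leads to the following questions.

> Is a competent minority enough to recover the true ranking, whatever else the crowd has seen? If so, how many voters are needed, and how deeply must they reason about each other?

### 1.1 Our Contributions

A belief about the truth has depth 1, a prediction of such beliefs has depth 2, and so on. Section 2 defines depth and $(p,\gamma)$-competence formally. Our main result is the following.

**Theorem 1.** *Let $m\ge2$, $p\in(0,1]$, $\gamma\in(0,1/2]$ and $\delta\in(0,1/100]$. There is a rule, depending only on these four numbers, that returns the true ranking with probability at least $1-\delta$ in every $(p,\gamma)$-competent environment. Its number of voters and its depth are*
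$$
n=O\Big(\frac{\log(m/\delta)}{p\gamma^2}\Big),\qquad k=O\Big(\frac{\log(2/p)\,\log(m/\delta)}{\gamma}\Big).
$$
*Every rule with this guarantee has $n=\Omega(\log(m/\delta)/(p\gamma^2))$, whatever its depth, and $k=\Omega(\log(m/\delta)/\gamma)$, whatever its number of voters. All implied constants are absolute.*

Thus, in the worst case, ignorance of the model costs only a constant factor in voters, but it forces the depth to grow. We also prove the following.

- **Identification.** Recovery under every prior is possible if and only if different rankings generate disjoint convex hulls of signal distributions (Theorem 2).
- **Concentric mixtures.** One parameter-free rule handles any number of Mallows or Plackett–Luce groups. For Mallows groups its worst-case error exponent is exactly optimal (Theorem 3).
- **Limits of bounded depth.** Even if every voter holds a Mallows draw of dispersion $\phi$, additional information can force every depth-$k$ rule to misorder a pair with probability at least $\phi^k/2$ (Theorem 4).
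- **Partial rankings.** To order a given subset, or to reach a given normalized Kendall-Tau error, the number of voters and the depth can be independent of $m$ (Corollary 1).

### 1.2 Related Work

Chen, Mueller-Frank and Pai [CMP21] and Libgober [Lib21] identify the state from second-order reports when there are many states. They elicit beliefs over all states and impose rank conditions. For rankings, this means at least $m!$ probabilities per report. Our voters are asked only about the ranking and each other's answers. Kong [Kon24] uses iterated expectations to aggregate two forecasts.

The closest work is by Frongillo, Monroe, Neyman and Waggoner [FMNW25]. They study higher-order queries when the target is a sum of independent variables, each observed by some of the experts. Their *difference queries* ask each expert to estimate what earlier experts missed, and our rule in Section 4 is an exponential-loss analogue of these queries. They also find a square-root threshold for the order of reasoning among linear rules, and they leave correlated signal structures open. We assume no additive structure, and our depth lower bound applies to all rules.

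When voters report raw Mallows draws, $\Theta(\log(m/\delta))$ votes are necessary and sufficient at fixed dispersion [CPS16]. Our sample lower bound is an argument of the same kind. Strategic voters can also aggregate information in equilibrium [McL98]. Barelli, Bhattacharya and Siga [BBS22] characterize when they can do so by a linear separation condition, and Theorem 2 is a counterpart for belief elicitation. An equilibrium requires coordination on a fixed point, whereas our questions are defined by a finite recursion whose length we bound.

The reweighting in our rules comes from boosting [FS97, SS99]. Weak-learning conditions have also been used for interactive information aggregation [CGG+25]. To reduce the depth from $1/\gamma^2$ to $1/\gamma$, we adapt Sherman's area-convexity idea [She17, JT23], together with optimistic updates [RS13]. We give a direct proof of the version we need. The depth lower bound is in the spirit of the electronic mail game [Rub89] and of Lipman's work on finite-order beliefs [Lip03].

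## 2 Model

Let $A$ be a set of $m$ alternatives and $\mathcal L(A)$ the set of rankings. Write $d$ for the Kendall-Tau distance. An *environment* consists of:

- a countable state space $\Omega$ with a prior $P$;
- a true ranking $\sigma^\star(\omega)\in\mathcal L(A)$ for each state;
- a distribution $K(\cdot\mid\omega)$ on a countable signal set $S$ for each state.

Nature draws $\omega\sim P$. Voters receive independent signals $s_1,s_2,\ldots\sim K(\cdot\mid\omega)$. They know the environment, apply Bayes' rule, and answer truthfully. Error probabilities include the draw of $\omega$, and we ignore null events.

The state may contain much more than the ranking. In particular, signals need not be independent given $\sigma^\star$.

**Depth.** Let $\mu_0$ be a constant. For $k\ge1$, define
$$
\begin{aligned}
\tau_k(s)&=\text{the posterior law of }(\sigma^\star,\mu_0,\ldots,\mu_{k-1})\text{ given }s,\\
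\mu_k(\omega)&=\text{the law of }\tau_k(s)\text{ when }s\sim K(\cdot\mid\omega).
\end{aligned}
$$
So $\tau_1$ is a voter's belief about the ranking, and $\mu_1$ is the population distribution of these beliefs. Note that $\tau_k$ and $\mu_k$ determine their predecessors.

A *rule of depth $k$ with $n$ voters* outputs a possibly randomized function of $\tau_k(s_1),\ldots,\tau_k(s_n)$. A vote that expresses a belief about the truth has depth 1. A prediction of the shares of such votes has depth 2, in any elicitation format.

We use two immediate facts to count depth. A voter's expectation of a given function of $(\sigma^\star,\mu_{k-1})$ is determined by $\tau_k$. The population distribution of a given function of $\tau_k$ is determined by $\mu_k$.

**Competence.** For a pair $a,b$, let $f(\omega)=1$ if $\sigma^\star(\omega)$ ranks $a$ above $b$, and $f(\omega)=-1$ otherwise. For $p,\gamma\in(0,1]$, an environment is *$(p,\gamma)$-competent* if for every pair there is a function $\chi:S\to\{-1,0,1\}$ such that
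$$
\mathbb E\big[\,|\chi(s)|\;\big|\;\omega\big]\le p
\quad\text{and}\quad
f(\omega)\,\mathbb E[\chi(s)\mid\omega]\ge p\gamma
\qquad\text{for all }\omega. \tag{1}
$$
This holds when, in each state, a fraction $p$ of the voters have evidence $\chi(s)\ne0$ that is correct with probability at least $(1+\gamma)/2$. The experts may differ between pairs. The function $\chi$ appears only in the analysis, and no question refers to it.

A rule that decides each pair separately produces a tournament, which we turn into a ranking by sorting Copeland scores. If all pairs are right, the result is $\sigma^\star$. The same voters can be used for all pairs.

## 3 Concentric Mixture Models

In the models of [HMP24b], a voter belongs to group $g\in\{1,\ldots,G\}$ with probability $p_g$ and draws a ranking centered at $\sigma^\star$.

- A *Mallows* group draws $\sigma$ with probability proportional to $\phi_g^{d(\sigma,\sigma^\star)}$, where $0<\phi_g\le1$.
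- A *Plackett–Luce* group gives strength $\theta_{g,j}$ to the alternative in true position $j$, where $\theta_{g,1}\ge\cdots\ge\theta_{g,m}>0$. For such a group, put $\phi_g=\max_j\theta_{g,j+1}/\theta_{g,j}$.

Let $\gamma_g=(1-\phi_g)/(1+\phi_g)$. We call an environment *concentric* if the signal contains a group label and a ranking that have this joint law in every state. The signal may contain anything else in addition.

**Lemma 1.** *A draw from group $g$ orders any given pair correctly with probability at least $(1+\gamma_g)/2$. Hence, if some groups have total weight $p$ and all satisfy $\gamma_g\ge\gamma$, the concentric environment is $(p,\gamma)$-competent. If the group labels are withheld from the voters, (1) holds with parameters $(1,\sum_gp_g\gamma_g)$.*

All proofs are in the appendix. The lemma shows that pairwise majority succeeds if voters report their raw draws. Majorities go wrong when voters report what they *believe*. For example, take $m=2$ and one Mallows group. If the prior odds for $b\succ a$ exceed $1/\phi$, every voter considers $b\succ a$ more likely, whatever she has drawn.

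The usual SP correction can fail on a pair even with raw draws.

**Example.** Take one Mallows group with $\phi<1$. The truth is $a\succ b\succ c$ with probability $1-\varepsilon$ and $a\succ c\succ b$ with probability $\varepsilon>0$. The respective shares of draws with $a\succ b$ are
$$
\frac1{1+\phi}\quad<\quad\frac{1+2\phi}{(1+\phi)(1+\phi+\phi^2)}.
$$
By Bayes' rule, the prediction-normalized vote of [HMP24b, Section 2] for an order $\pi$ on $\{a,b\}$ equals $\Pr(\pi\mid\sigma^\star)/\Pr(\pi)$ in the large-population limit. In the first state, this ratio is below 1 for $a\succ b$ and above 1 for $b\succ a$. The rule is therefore wrong with probability $1-\varepsilon$.

## 4 Identification and Sample Complexity

We begin with a simple rule that uses an optimal number of voters but has large depth.

### 4.1 The Chain-SP Rule

Let $f$ be any function of $\sigma^\star$ with values in $\{-1,0,1\}$. A verdict is *wrong* if $f\neq0$ and the verdict differs from $f$. Fix an answer set $U$, which is either a finite subset of $\mathbb R$ or all of $[-\infty,\infty]$. We use the convention $0\cdot\infty=0$.

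Set $W_0=|f|$. Voter $t$ reports
$$
u_t\in\arg\min_{u\in U}\ \mathbb E\big[W_{t-1}e^{-fu}\mid s_t\big],
\qquad\text{and we put } W_t=W_{t-1}e^{-fu_t}. \tag{2}
$$
Ties are broken in a fixed way. The verdict is the sign of $\sum_tu_t$, or the sign of the first infinite report if there is one.

All voters answer simultaneously. Voter $t$ predicts the earlier reports and never sees them. By induction, $\mathbb E[W_{t-1}\mid\omega]$ is a function of $(\sigma^\star,\mu_{t-1})$, so her report has depth at most $t$.

To see the connection with SP, let $\Sigma=\sum_{i<t}u_i$. With unrestricted answers, and when all terms are finite,
$$
u_t=\frac12\ln\frac{\Pr(f=1\mid s_t)}{\Pr(f=-1\mid s_t)}
-\frac12\ln\frac{\mathbb E[e^{\Sigma}\mid s_t,f=-1]}{\mathbb E[e^{-\Sigma}\mid s_t,f=1]}.
$$
This is the voter's own opinion minus a prediction of the tally. The subtracted term equals $\Sigma$ if she is sure of its value.

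**Lemma 2.** *Suppose some $v:S\to U\cap\mathbb R$ satisfies $\mathbb E[e^{-fv(s)}\mid\omega]\le\beta$ in every state with $f\ne0$. Then Chain-SP with $n$ voters is wrong with probability at most $\beta^n$.*

The rule therefore matches the exponential-moment bound of the best way of scoring the raw evidence, without knowing what that evidence is.

### 4.2 Identification

Fix finite sets $\Omega$ and $S$, together with $K$ and $\sigma^\star$. For each ranking $\sigma$, let
$$
C_\sigma=\operatorname{conv}\{K(\cdot\mid\omega):\sigma^\star(\omega)=\sigma\}.
$$

**Theorem 2.** *There is a single sequence of rules with the following property. Whenever the sets $C_\sigma$ are pairwise disjoint, its error tends to zero exponentially in $n$, uniformly over priors. If two of the sets intersect, there is a prior under which every rule, of any depth and with any number of voters, errs with probability at least $1/2$.*

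When the state is just the ranking, the condition says only that different rankings give different signal distributions. No relation between the group sizes and their noise levels is needed.

### 4.3 Sample Complexity Bounds

**Theorem 3.**

*(a) In every $(p,\gamma)$-competent environment, Chain-SP with $U=\{-\gamma/2,0,\gamma/2\}$ is wrong on each pair with probability at most $e^{-np\gamma^2/4}$.*

*(b) In every concentric environment, Chain-SP with unrestricted answers is wrong on each pair with probability at most $\beta^n$, where*
$$
\beta=\sum_{g=1}^Gp_g\,\frac{2\sqrt{\phi_g}}{1+\phi_g}.
$$
*For every choice of Mallows groups, there is a concentric environment in which every rule errs with probability at least $\beta^ne^{-o(n)}$.*

*(c) Let $\gamma<1$ and $\delta\le1/4$. There is a $(p,\gamma)$-competent concentric environment in which recovery with probability $1-\delta$ requires*
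$$
n\ge\frac{\ln\big(\lfloor m/2\rfloor/(16\delta)\big)}{2p\,\ln\big(1/(1-\gamma^2)\big)}.
$$

*Both lower bounds hold even for rules that know the environment and see the signals.*

The rule in (a) is a majority vote with abstentions. The rule in (b) has no parameters, so there is no need to estimate $G$. For either rule, a union bound over the pairs gives recovery of the whole ranking.

## 5 The Depth of Predictions

Chain-SP uses one level of reasoning per voter. We now determine how much of this depth is necessary.

### 5.1 Lower Bound

**Theorem 4.** *Let $0<\gamma<1$, $\phi=(1-\gamma)/(1+\gamma)$ and $B=\lfloor m/2\rfloor$. For every $p\in(0,1]$, there is a $(p,\gamma)$-competent concentric Mallows environment with $B$ designated pairs such that, for every $k$, every rule of depth $k$:*

- *misorders each designated pair with probability at least $\phi^k/2$;*
- *returns $\sigma^\star$ with probability at most $(1-\phi^k/2)^B$.*

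*This holds even if the rule knows the environment and observes $\mu_k(\omega)$ exactly.*

For example, let $p=1$ and $\phi=0.9$. Every voter holds competent evidence, yet every rule based on beliefs and predictions of those beliefs misorders a given pair more than 40% of the time.

### 5.2 The Batch-SP Rule

Fix a pair with truth $f\in\{-1,1\}$. We first design a ballot that gives a batch of voters error at most $1/4$ under any specified reweighting of the prior. We then combine several batches.

Write $x^+=\max\{x,0\}$, and set
$$
\eta=p\gamma,\qquad \rho=\frac\gamma{16},\qquad
L=\Big\lceil\frac{30+12\ln(1/p)}{\rho}\Big\rceil,\qquad
\Lambda(\xi)=\ln(1+pe^\xi).
$$
Let $w$ be a bounded positive function of the state, and let $Q(\omega)\propto w(\omega)P(\omega)$. Write $\mathbb E_Q$ for expectation when $\omega\sim Q$ and signals are drawn from $K$. A voter evaluates such expectations from her actual beliefs, since
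$$
\mathbb E_Q[Z\mid s]=\mathbb E[wZ\mid s]\,/\,\mathbb E[w\mid s].
$$

The recursion below defines tentative voting weights $x_t(s,c)\in(0,1)$ for the answers $c\in\{-1,1\}$. Start with $\xi_0=0$, $x_0=\Lambda'(0)$, $D_0=0$ and $(y_{-1},z_{-1})=(y_0,z_0)=(0,1)$. For $t=1,\ldots,L$, define the functions of the signal
$$
\begin{aligned}
\xi_t(s,c)&=\xi_{t-1}(s,c)+\tfrac1{12}\,\mathbb E_Q\big[cf\,(2y_{t-1}-y_{t-2})+z_{t-1}-z_{t-2}-\rho\;\big|\;s\big],\\
x_t(s,c)&=\Lambda'(\xi_t(s,c)),
\end{aligned} \tag{3}
$$
and then the functions of the state
$$
\begin{gathered}
T_t=\sum_c\mathbb E[x_t(s,c)\mid\omega],\qquad
M_t=f\sum_cc\,\mathbb E[x_t(s,c)\mid\omega],\qquad
D_t=D_{t-1}+\eta-M_t,\\
\Psi_t=\sqrt{(D_t^+)^2+T_t^2},\qquad (y_t,z_t)=(D_t^+,T_t)/\Psi_t.
\end{gathered} \tag{4}
$$

Here $T_t$ is the population's turnout, $M_t$ is its margin for the truth, and $D_t$ is the accumulated shortfall from the target margin $\eta$. The weight $y_t$ marks the states in which the crowd is doing badly. Each voter moves toward the answer she believes is right in those states. Measuring the shortfall relative to turnout, with the correction $z_t$, is what permits a constant step size.

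Finally, put
$$
u(s)=\frac1L\sum_{t=1}^L\big(x_t(s,1)-x_t(s,-1)\big)\in[-1,1].
$$
A voter casts the *$w$-ballot* by voting for $\operatorname{sign}u(s)$ with probability $|u(s)|$ and abstaining otherwise.

**Lemma 3.** *If (1) holds, then for every $w$,*
$$
\mathbb E_Q\big(\eta-f\,\mathbb E[u(s)\mid\omega]\big)^+\le\eta/8
\qquad\text{and}\qquad \mathbb E_Q|u(s)|\le2p.
$$
*Consequently, the majority of $N=\lceil128/(p\gamma^2)\rceil$ $w$-ballots is wrong or tied with $Q$-probability at most $1/4$.*

**Batch-SP** uses $R$ disjoint batches of $N$ voters.

1. Set $w_0=1$. The voters of batch $r$ cast $w_{r-1}$-ballots.
2. Let $\epsilon_r(\omega)$ be the probability that batch $r$ is wrong or tied in state $\omega$. Define $w_r=w_{r-1}(1+2\epsilon_r)$.
3. Return the majority of the $R$ batch verdicts.

The functions $w_r$ do not depend on realized ballots, so all batches vote at the same time.

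**Theorem 5.** *Batch-SP has depth at most $RL$ and uses $RN$ voters. In every $(p,\gamma)$-competent environment, it is wrong on each pair with probability at most $e^{-R/7}$.*

**Corollary 1.** *In every $(p,\gamma)$-competent environment:*

*(a) With $R=\lceil7\ln(q^2/\delta)\rceil$, Batch-SP recovers the true order on any given set of $q$ alternatives with probability at least $1-\delta$. It asks only about pairs in that set.*

*(b) With $R=\lceil7\ln(4/\varepsilon)\rceil$, its full ranking $\widehat\sigma$ satisfies $\mathbb E\,d(\widehat\sigma,\sigma^\star)\le\varepsilon\binom m2$.*

Theorem 1 follows from Corollary 1(a), Theorem 3(c) and Theorem 4.

## 6 Discussion and Future Work

A competent minority suffices to recover a ranking, regardless of the prior and of what else the crowd has seen. For a fixed fraction of experts, the required depth is $\Theta(\log(m/\delta)/\gamma)$, and it can be attained together with the optimal number of voters.

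Several questions remain. First, our depth bounds differ by a factor $\log(2/p)$, so we have not determined the exact dependence on $p$. Second, Theorem 4 gives voters information beyond their Mallows draws. It does not settle the depth needed by pairwise rules when the draw is all that a voter knows. Third, our guarantees average over the prior. The environment of Theorem 4 rules out vanishing error in every state at finite depth, but narrower models may allow it.

Finally, we assume truthful and exact Bayesian reasoning, and the constants in Batch-SP are large. The rule establishes what can be learned and is not a ready questionnaire. Whether people can usefully supply a third or fourth level of prediction is an experimental question.

## A Missing Proofs

### A.1 Proof of Lemma 1

Suppose $a$ is truly above $b$. Exchanging them is a bijection from the rankings that misorder the pair to those that order it correctly. It removes the inversion of $a$ and $b$. For any third alternative, it does not increase the total number of inversions with $a$ and $b$. The distance to $\sigma^\star$ therefore falls by at least one, and the Mallows odds of a correct order are at least $1/\phi_g$.

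Under Plackett–Luce, these odds are the ratio of the two strengths, which is also at least $1/\phi_g$. In both cases, the probability of a correct order is at least $1/(1+\phi_g)=(1+\gamma_g)/2$.

For (1), let $\chi$ be the draw's order on the pair for the selected groups, and zero for the others. If labels are withheld, use the draw's order for everyone. ∎

### A.2 Proof of Lemma 2

Voter $t$ could have answered $v(s_t)$, and $s_t$ is independent of $W_{t-1}$ given $\omega$. Hence
$$
\mathbb EW_t\le\mathbb E\big[W_{t-1}e^{-fv(s_t)}\big]\le\beta\,\mathbb EW_{t-1},
$$
so $\mathbb EW_t\le\beta^t$. If the first infinite report occurs at time $t$ and is wrong, then $W_t=\infty$. This has probability zero. If all reports are finite and the verdict is wrong, then $W_n=\exp(-f\sum_tu_t)\ge1$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

For every two rankings $\sigma\ne\sigma'$, run Chain-SP with unrestricted answers on
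$$
f=\mathbf 1\{\sigma^\star=\sigma\}-\mathbf 1\{\sigma^\star=\sigma'\}.
$$
Return the ranking that wins all its comparisons, or an arbitrary ranking if there is none.

Suppose the compact convex sets $C_\sigma$ and $C_{\sigma'}$ are disjoint. Strict separation gives $h:S\to\mathbb R$ with $f\,\mathbb E[h(s)\mid\omega]>0$ whenever $f\ne0$. The constant term of the separating hyperplane is absorbed into $h$, and a constant $h$ works if either set is empty.

Since $\Omega$ and $S$ are finite, a sufficiently small positive multiple of $h$ satisfies the hypothesis of Lemma 2 with some $\beta<1$ that does not depend on the prior. A union bound over the comparisons proves the first claim.

Now suppose $C_\sigma$ and $C_{\sigma'}$ intersect. Choose a distribution on the states with ranking $\sigma$, and one on the states with ranking $\sigma'$, that induce the same signal law. Let $P$ be their average. Then a single signal is independent of $\sigma^\star$.

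If $\mu_0,\ldots,\mu_{k-1}$ are constant, it follows that $\tau_k$ is constant, and hence so is $\mu_k$. By induction, the input of every rule is constant. The truth is uniform on $\{\sigma,\sigma'\}$, so the error is at least $1/2$. ∎

### A.4 Proof of Theorem 3

**(a)** Take $v=\gamma\chi/2$ in Lemma 2. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, condition (1) gives
$$
\mathbb E[e^{-fv}\mid\omega]\le1-\frac{p\gamma^2}2+\frac{p\gamma^2}4\le e^{-p\gamma^2/4}.
$$

**(b)** For a voter in group $g$, let $v=\pm\frac12\ln(1/\phi_g)$ according to her draw's order on the pair. By Lemma 1, the expectation of $e^{-fv}$ within this group is at most $2\sqrt{\phi_g}/(1+\phi_g)$ in every state. Lemma 2 gives the upper bound.

For the lower bound, let the state be uniform on two rankings that differ by an adjacent swap. Let the signal be just the group label and the draw, with laws $K_+$ and $K_-$ in the two states. Chernoff's theorem [Che52] states that the $n$th root of the optimal testing error converges to $\min_{0\le\alpha\le1}\sum_sK_+(s)^\alpha K_-(s)^{1-\alpha}$. Here the sum equals
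$$
\sum_gp_g\frac{\phi_g^\alpha+\phi_g^{1-\alpha}}{1+\phi_g}.
$$
Its minimum is $\beta$, attained at $\alpha=1/2$.

**(c)** Let $B=\lfloor m/2\rfloor$ and $\phi=(1-\gamma)/(1+\gamma)$. Split the alternatives into $B$ blocks of size two, followed by a singleton if $m$ is odd. For $e\in\{-1,1\}^B$, let $\sigma_e$ list the blocks in a fixed order and orient block $r$ according to $e_r$.

Any ranking $\sigma$ is specified by its *pattern*, the sequence of block labels from top to bottom, and its orientations $o\in\{-1,1\}^B$. Moreover,
$$
d(\sigma,\sigma_e)=\#\{\text{inversions of the pattern}\}+\#\{r:o_r\ne e_r\}. \tag{5}
$$
So the pattern of a Mallows draw is independent of $(e,o)$. Given $e$, the $o_r$ are independent, and each is wrong with probability $\phi/(1+\phi)$.

Let $e$ be uniform and $\sigma^\star=\sigma_e$. Take an expert group of weight $p$ and dispersion $\phi$, and give all other voters dispersion 1. This environment is $(p,\gamma)$-competent by Lemma 1.

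Condition on the group labels, and suppose there are $j$ experts. The blocks are then independent binary testing problems. For any two laws $\nu,\nu'$, Cauchy–Schwarz bounds the optimal error under a uniform prior:
$$
\tfrac12\sum\min(\nu,\nu')\ge\tfrac14\Big(\sum\sqrt{\nu\nu'}\Big)^2.
$$
For one block, the right side is $\frac14(1-\gamma^2)^j$.

By Markov's inequality, $j\le2np$ with probability at least $1/2$. Writing $\kappa=\frac14(1-\gamma^2)^{2np}$, we obtain $\delta\ge\frac12(1-e^{-B\kappa})$. Thus $B\kappa\le-\ln(1-2\delta)\le4\delta$, which rearranges to the claim. ∎

### A.5 Proof of Theorem 4

Use the blocks and groups from the proof of Theorem 3(c). The designated pairs are the blocks. The state is $(e_r,J_r)_{r\le B}$, where all variables are independent, $e_r$ is a uniform sign, and
$$
\Pr(J_r=j)=(1-\phi)\phi^j\qquad(j=0,1,\ldots).
$$
The truth is $\sigma_e$. In addition to her label and her draw, an expert observes
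$$
\ell_r=J_r+\mathbf 1\{o_r\ne e_r\}\qquad(r=1,\ldots,B).
$$
Other voters receive nothing additional. The environment is still concentric and $(p,\gamma)$-competent.

By (5), an expert's posterior is a product over the blocks. If $\ell_r=0$, she knows $(e_r,J_r)=(o_r,0)$. If $\ell_r\ge1$, the two possibilities are $(o_r,\ell_r)$ and $(-o_r,\ell_r-1)$. Their weights are proportional to
$$
\phi^{\ell_r}\cdot\frac1{1+\phi}\qquad\text{and}\qquad\phi^{\ell_r-1}\cdot\frac\phi{1+\phi},
$$
so they are equally likely.

Define $[e,j]_k=(e,j)$ if $j<k$, and $[e,j]_k=*$ otherwise. Let $Z_k(\omega)=([e_r,J_r]_k)_{r\le B}$. Note that $Z_k$ determines $Z_{k-1}$.

**Claim.** $\mu_k$ is a function of $Z_k$.

This is trivial for $k=0$. Let $k\ge1$ and assume it for smaller indices. Then $(\sigma^\star,\mu_0,\ldots,\mu_{k-1})$ is a function of $(e,Z_{k-1})$.

An expert's posterior for $(e,Z_{k-1})$ is a product, and its $r$th factor is determined by $[o_r,\ell_r]_k$. This is immediate if $\ell_r<k$. If $\ell_r\ge k$, both possibilities have $J_r\ge k-1$, so the factor is uniform on $\{(1,*),(-1,*)\}$. Thus an expert's $\tau_k$ is a function of the vector $([o_r,\ell_r]_k)_r$.

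Given $\omega$, the coordinates of this vector are independent. The $r$th coordinate is surely $*$ if $J_r\ge k$, and otherwise its law is determined by $(e_r,J_r)$. So the law of the vector depends only on $Z_k$. All non-experts have the same $\tau_k$, and the group weights do not depend on the state. This proves the claim.

Given $\omega$, the inputs $\tau_k(s_i)$ are independent draws from $\mu_k$. By the claim, they and $\mu_k$ reveal nothing about the state beyond $Z_k$. Given $Z_k$, the signs $e_r$ with $J_r\ge k$ are independent and uniform.

Since $\Pr(J_r\ge k)=\phi^k$, each block is misordered with probability at least $\phi^k/2$. The probability that all blocks are right is at most
$$
\mathbb E\,2^{-\#\{r:J_r\ge k\}}=(1-\phi^k/2)^B. \qquad ∎
$$

### A.6 Proof of Lemma 3

All expectations in this proof are under $Q$. For any sequence, write $\Delta X_t=X_t-X_{t-1}$. Define $T_0$ and $\Psi_0$ by (4). Then $\Psi_0=T_0$, which agrees with $(y_0,z_0)=(0,1)$. Put
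$$
\Phi_t=\mathbb E\sum_c\Lambda(\xi_t(s,c)),\qquad
d_t^2=(\Delta y_t)^2+(\Delta z_t)^2,\qquad
H_t(\omega)=\mathbb E\Big[\sum_c\frac{(\Delta x_t)^2}{\max\{x_t,x_{t-1}\}}\;\Big|\;\omega\Big].
$$
We bound the growth of $\mathbb E\Psi_t+12\Phi_t$, and then use competence to bound $\Phi_L$ from below.

**Step 1: the state potential.** The vectors $(y_t,z_t)$ have unit length and nonnegative coordinates, and $\Psi_t=y_tD_t+z_tT_t$. Also,
$$
y_tD_{t-1}+z_tT_{t-1}\le\Psi_{t-1}(y_ty_{t-1}+z_tz_{t-1})=\Psi_{t-1}\big(1-\tfrac12d_t^2\big).
$$
Since $\Psi_{t-1}\ge T_{t-1}$, in every state
$$
\Delta\Psi_t\le y_t(\eta-M_t)+z_t\Delta T_t-\tfrac12T_{t-1}d_t^2. \tag{6}
$$

**Step 2: the voter potential.** We have $\Lambda''=\Lambda'(1-\Lambda')$. Substituting $x=\Lambda'(\xi)$ gives, for either sign of $\Delta\xi_t$,
$$
x_t\Delta\xi_t-\big(\Lambda(\xi_t)-\Lambda(\xi_{t-1})\big)
=\int_{x_{t-1}}^{x_t}\frac{x_t-x}{x(1-x)}\,dx
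\ge\frac{(\Delta x_t)^2}{2\max\{x_t,x_{t-1}\}}.
$$
Sum over $c$, take expectations, and insert (3). Since $x_t$ is a function of the signal, the conditioning on $s$ can be removed. Conditioning on $\omega$ instead yields
$$
12\,\Delta\Phi_t\le\mathbb E\big[M_t(2y_{t-1}-y_{t-2})+T_t\Delta z_{t-1}-\rho T_t-6H_t\big]. \tag{7}
$$

**Step 3: the cross terms.** Adding (6) and (7) over $t=1,\ldots,L$ gives
$$
\mathbb E\Psi_L-T_0+12(\Phi_L-\Phi_0)
\le\mathbb E\Big[F+\sum_{t=1}^L\big(\eta y_t-\rho T_t-\tfrac12T_{t-1}d_t^2-6H_t\big)\Big], \tag{8}
$$
where
$$
F=\sum_{t=1}^L\big(M_t(\Delta y_{t-1}-\Delta y_t)+z_t\Delta T_t+T_t\Delta z_{t-1}\big).
$$
Summation by parts, with $\Delta y_0=\Delta z_0=0$, gives
$$
\begin{aligned}
F={}&\sum_{t=1}^{L-1}\big(\Delta M_{t+1}\Delta y_t+(\Delta T_{t+1}+\Delta T_t)\Delta z_t\big)\\
&-M_L\Delta y_L-T_{L-1}\Delta z_L+z_LT_L-T_0.
\end{aligned} \tag{9}
$$

By (3), $|\Delta\xi_t|\le(2+1+\rho)/12\le1/3$. Since $0\le(\ln\Lambda')'\le1$, consecutive weights $x_t$ differ by a factor of at most $e^{1/3}$. Weights at most two steps apart therefore differ by a factor of at most $e^{2/3}<2$.

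In particular, $T_{L-1}\le2T_L$. As $|M_L|\le T_L$, the second line of (9) is at most $4T_L-T_0$.

For the first line, let $V_t=\mathbb E[\sum_c|\Delta x_t|\mid\omega]$, which bounds both $|\Delta M_t|$ and $|\Delta T_t|$. Cauchy–Schwarz and the bound on the weights give
$$
V_t^2\le2T_{t-1}H_t,\qquad V_{t+1}^2\le2T_{t-1}H_{t+1}.
$$
The $t$th summand in (9) is therefore at most
$$
d_t\sqrt{V_{t+1}^2+(V_{t+1}+V_t)^2}
\le d_t\sqrt{6T_{t-1}(H_t+H_{t+1})}
\le\tfrac12T_{t-1}d_t^2+3(H_t+H_{t+1}).
$$
The last two negative terms in (8) absorb the sum of these bounds. Since $\Phi_0=2\ln(1+p)\le2p$, we conclude that
$$
\mathbb E\Psi_L+\rho\sum_{t=1}^L\mathbb ET_t+\big(12\Phi_L-4\,\mathbb ET_L\big)
\le24p+\eta\sum_{t=1}^L\mathbb Ey_t. \tag{10}
$$

**Step 4: competence.** The inequalities $\Lambda\ge\Lambda'\ge0$, $\Lambda'\le1$ and $\Lambda(\xi)\ge\xi-\ln(1/p)$ imply
$$
12\Lambda(\xi)-4\Lambda'(\xi)\ge\max\{0,\ 12\xi-12\ln(1/p)-4\}. \tag{11}
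$$
Summing (3) over $t$ gives
$$
12\,\xi_L(s,c)=\mathbb E\Big[cf\Big(y_{L-1}+\sum_{t=1}^{L-1}y_t\Big)+z_{L-1}-1-\rho L\;\Big|\;s\Big].
$$
Apply the second bound in (11) when $c=\chi(s)$, and the first otherwise. The $y_t$ and $z_t$ are nonnegative functions of the state, so (1) yields
$$
12\Phi_L-4\,\mathbb ET_L\ge\eta\sum_{t=1}^{L-1}\mathbb Ey_t-p\big(5+12\ln(1/p)+\rho L\big).
$$
Insert this in (10), and use $\eta\,\mathbb Ey_L\le p$ and $\Psi_L\ge D_L^+$. By the choice of $L$,
$$
\mathbb ED_L^++\rho\sum_{t=1}^L\mathbb ET_t\le p\big(30+12\ln(1/p)+\rho L\big)\le2p\rho L.
$$
Now $D_L/L=\eta-f\,\mathbb E[u\mid\omega]$ and $\mathbb E|u|\le L^{-1}\sum_t\mathbb ET_t$. Since $2p\rho=\eta/8$, both inequalities of the lemma follow.

**Step 5: sampling.** Code the ballots as $-1$, $0$ or $1$, and let $\bar v$ be the average of $N$ of them. Given $\omega$, they are independent with mean $\mathbb E[u\mid\omega]$ and second moment $\mathbb E[|u|\mid\omega]$. Hence
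$$
\mathbb E\big|\bar v-\mathbb E[u\mid\omega]\big|\le\sqrt{2p/N}\le\eta/8.
$$
It follows that
$$
\Pr(f\bar v\le0)\le\frac{\mathbb E(\eta-f\bar v)^+}{\eta}\le\frac18+\frac18=\frac14. \qquad ∎
$$

### A.7 Proof of Theorem 5

Suppose $w$ is a given function of $(\sigma^\star,\mu_j)$. Induction in (3) and (4) shows that $x_t$ is determined by $\tau_{j+t}$, and that $T_t,M_t,D_t,y_t,z_t$ are determined by $(\sigma^\star,\mu_{j+t})$. The $w$-ballot thus has depth at most $j+L$. The batch's error probability in a state is a function of $(\sigma^\star,\mu_{j+L})$. Induction over the batches gives depth at most $RL$. None of these formulas uses any other knowledge of the environment.

Lemma 3, applied with $Q\propto w_{r-1}P$, gives
$$
\mathbb E_Pw_r=(1+2\,\mathbb E_Q\epsilon_r)\,\mathbb E_Pw_{r-1}\le\tfrac32\,\mathbb E_Pw_{r-1}.
$$
Let $X$ be the number of wrong or tied batches. The batches are independent given $\omega$, so
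$$
\mathbb E[3^X\mid\omega]=\prod_{r=1}^R(1+2\epsilon_r(\omega))=w_R(\omega).
$$
An error requires $X\ge R/2$. By Markov's inequality, its probability is at most
$$
3^{-R/2}(3/2)^R=(\sqrt3/2)^R\le e^{-R/7}. \qquad ∎
$$

### A.8 Proof of Corollary 1

Part (a) is a union bound over the pairs in the set.

For (b), suppose the tournament has $Y$ wrong pairs. Let $v$ be its Copeland score vector, and let $v^\star$ and $\widehat v$ be the score vectors of $\sigma^\star$ and $\widehat\sigma$. Then $\|v-v^\star\|_1\le2Y$. Sorting minimizes the $\ell_1$ distance to $v$ among the permutations of $(0,\ldots,m-1)$, so $\|\widehat v-v^\star\|_1\le4Y$.

The Kendall-Tau distance between two rankings is at most the $\ell_1$ distance between their position vectors [DG77]. Therefore
$$
\mathbb E\,d(\widehat\sigma,\sigma^\star)\le4e^{-R/7}\binom m2\le\varepsilon\binom m2. \qquad ∎
$$

### A.9 Proof of Theorem 1

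Apply Corollary 1(a) with $q=m$. We have $R=O(\log(m/\delta))$, $N=O(1/(p\gamma^2))$ and $L=O(\log(2/p)/\gamma)$, which gives both upper bounds.

For the lower bounds, let $B=\lfloor m/2\rfloor\ge m/3$. Since $m/\delta\ge200$, we have $\ln(B/(16\delta))\ge\frac14\ln(m/\delta)$. For $\gamma\le1/2$, we also have $\ln(1/(1-\gamma^2))\le2\gamma^2$. The bound on $n$ now follows from Theorem 3(c).

By Theorem 4, success with probability $1-\delta$ at depth $k$ requires $B\phi^k/2\le-\ln(1-\delta)\le2\delta$. Since $\ln(1/\phi)\le3\gamma$ for $\gamma\le1/2$,
$$
k\ge\frac{\ln(B/(4\delta))}{\ln(1/\phi)}\ge\frac{\ln(m/\delta)}{12\gamma}. \qquad ∎
$$
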